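# Stagnation and Sharp Iteration Counts for a Spectral Preconditioner in Line-Source Control of the Planar Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berggren and Glowinski precondition final-state control problems with the $p$ lowest eigenmodes of the elliptic operator. They observed that this can slow down the conjugate gradient algorithm when $p$ is small. We determine the order of this effect for the undiscretized planar heat equation with an $L^2$ control on a smooth curve. We assume exact arithmetic, a zero starting guess, and termination when the gradient has been reduced by a fixed small factor. Let $\epsilon$ be the regularization parameter, and take the worst case over targets of norm at most one whose first eigenfunction coefficient is at least $1/2$. Without preconditioning, the number of iterations is bounded independently of $\epsilon$. With $p\ge1$ modes, it is of exact order $1+\min\{\epsilon^{-1/3},\epsilon^{-1/2}p^{-1/4}\}$. For the polynomial target of their first test problem and any fixed $p\ge1$, it is $\epsilon^{-1/3+o(1)}$. A shift of the preconditioner restores a bound independent of $\epsilon$.

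## 1 Introduction

Steering a parabolic equation toward a target $y$ leads, after regularization, to the equation $(\epsilon I+\mathcal A^*\mathcal A)u=\mathcal A^*y$, where $\mathcal A$ maps the control to the final state. Each conjugate gradient iteration requires a forward and an adjoint solve. Berggren and Glowinski [2] proposed the preconditioner $C=\epsilon I+\mathcal A^*P_1\mathcal A$, where $P_1$ projects onto the first $p$ eigenfunctions of the elliptic operator. They bounded the resulting condition number by $1+\|(I-P_1)\mathcal A\|^2/\epsilon$. This bound can only improve as $p$ grows. Their experiments nevertheless show a threshold in $p$ below which preconditioning is harmful, especially for very ill-conditioned problems. They do not analyze this threshold.

We study it here for their line-source control problem, without discretization, in exact arithmetic, and with their starting guess and stopping test. Section 2 identifies the mechanism: for small $\epsilon$, the iterates fail to excite the very modes from which $C$ is built. Section 3 treats a smooth curve inside a planar Lipschitz domain, as well as the geometry of [2]. For a fixed small tolerance, and for targets with a fixed share in the first eigenfunction, the worst-case number of iterations is

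$$
O(1)\quad\text{if }p=0,\qquad\qquad \text{of order }\ 1+\min\{\epsilon^{-1/3},\ \epsilon^{-1/2}p^{-1/4}\}\quad\text{if }p\ge1 .
$$

Thus the iteration bound implied by the estimate of [2] is sharp for $p\gtrsim\epsilon^{-2/3}$. For smaller $p\geq1$ it can be improved to $\epsilon^{-1/3}$ and no further. To recover the bounded count of the unpreconditioned algorithm, order $\epsilon^{-2}$ modes are necessary and sufficient. Section 4 shows that, for fixed $p\ge 1$, the exponent $1/3$ is attained by a single target, that of Test Problem 1 in [2]. An appendix proves an interpolation inequality used in both sections.

It is known that a smaller condition number need not give faster convergence [3], [7]. It is also known that the position of the eigenvalue cluster created by a spectral preconditioner matters [4], [5]. For eigenvalues decaying like $1/j$, the exponent 3 appears in the convergence rates of Nemirovskii and Polyak [10]. Matching lower bounds for specially chosen operators and data are due to Hanke [8] and to Velikanov and Yarotsky [11]. Our upper bound uses the classical composite polynomials of [1].

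The new part is the lower bound. It concerns a given differential equation whose preconditioned spectrum is not explicit, it is uniform in $\epsilon$ and $p$, and it holds for data on which the unpreconditioned algorithm takes a bounded number of steps. We know of no earlier lower bound on the iteration count for the preconditioner of [2].

## 2 Stagnation in an Abstract Least-Squares Problem

Let $\mathcal U,H$ be real Hilbert spaces and $\mathcal A:\mathcal U\to H$ a bounded operator. For $0<\epsilon\le1$ and $\|y\|\le1$, we minimize

$$
J(v)=\tfrac\epsilon2\|v\|^2+\tfrac12\|\mathcal Av-y\|^2 .
$$

Put $\Gamma=\mathcal A^*\mathcal A$ and $b=\mathcal A^*y$, so that the minimizer is $u=(\epsilon I+\Gamma)^{-1}b$. Let $P_1$ be an orthogonal projector of finite rank in $H$, and define

$$
\mathcal A_1=P_1\mathcal A,\quad \mathcal A_2=(I-P_1)\mathcal A,\quad
C=\epsilon I+\mathcal A_1^*\mathcal A_1,\quad S=\epsilon C^{-1}\mathcal A_2^*\mathcal A_2 .
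$$

Then $C^{-1}(\epsilon I+\Gamma)=I+S/\epsilon$, and $S$ is selfadjoint and nonnegative for the inner product $(v,w)_C=(v,Cw)$. Note that

$$
\|v\|_C^2=\epsilon\|v\|^2+\|P_1\mathcal Av\|^2 .
$$

A control with small $C$-norm therefore has almost no effect on the retained modes.

Started at zero, the preconditioned conjugate gradient algorithm produces the minimizer $u_n$ of $J$ on

$$
\mathcal K_n=\{q(S)C^{-1}b:\ \deg q<n\}.
$$

Its gradient is $g_n=(\epsilon I+\Gamma)u_n-b$. As in [2, Algorithm 3.3], the iteration stops at the first $n$ with

$$
\|g_n\|<\sigma\|g_0\|. \tag{2.1}
$$

The choice $P_1=0$ gives the unpreconditioned iterates. We first record a standard descent estimate.

**Proposition 2.1** *Let the algorithm be run with any bounded, coercive, selfadjoint preconditioner $D$ such that $\epsilon I+\Gamma\le\Lambda D$. Then $\sum_{n\ge0}(g_n,D^{-1}g_n)\le\Lambda$.*

PROOF: The element $u_n-\Lambda^{-1}D^{-1}g_n$ lies in the next Krylov space. Hence $J(u_{n+1})\le J(u_n)-(g_n,D^{-1}g_n)/(2\Lambda)$. Sum over $n$ and use $J\ge0$ and $J(0)\le1/2$. ∎

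With $D=I$ we may take $\Lambda=1+\|\Gamma\|$, whatever the value of $\epsilon$. The preconditioner $C$ behaves differently as $\epsilon\to0$.

**Proposition 2.2** *Let $Q$ be the orthogonal projector onto $\ker\mathcal A_1$. If the vectors $(Q\Gamma)^jQb$, $0\le j<n$, are linearly independent, then $\|u_n\|_C\to0$ as $\epsilon\to0$.*

PROOF: Since $\mathcal A_1$ has finite rank, $\epsilon C^{-1}\to Q$ in norm. The vectors $[\epsilon C^{-1}(\epsilon I+\Gamma)]^j\epsilon C^{-1}b$, $0\le j<n$, span $\mathcal K_n$ and converge to the vectors in the statement.

The span of the limits lies in the range of $Q\mathcal A^*$. On that range $\mathcal A_1$ vanishes, and $\mathcal A$ is injective, because $w=Q\mathcal A^*z$ implies $\|w\|^2=(z,\mathcal Aw)$. Thus $\|v\|_C/\|\mathcal Av\|\to0$ uniformly over $v\in\mathcal K_n\setminus\{0\}$. Finally, $J(u_n)\le J(0)$ gives $\|\mathcal Au_n\|\le2$. ∎

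To measure how long this stagnation lasts, we introduce the spectral measure

$$
\mu(E)=\epsilon\,\|\mathbf 1_E(S)C^{-1}b\|_C^2,\qquad E\subset[0,\infty).
$$

**Lemma 2.1** *Let $\Theta\ge1$. Suppose that every real polynomial $q$ of degree less than $N$ satisfies*

$$
2\Theta^2\epsilon^2\max_{[0,\Theta\epsilon]}q^2\le\int s\,q(s)^2\,d\mu(s). \tag{2.2}
$$

*Then $\|v\|_C^2\le8/\Theta$ for every $v\in\mathcal K_N$ with $J(v)\le J(0)$, and in particular for $u_0,\dots,u_N$.*

PROOF: For $v=q(S)C^{-1}b$ we have

$$
\epsilon\|v\|_C^2=\int q^2\,d\mu,\qquad \epsilon^2\|\mathcal A_2v\|^2=\int sq^2\,d\mu .
$$

Moreover, $\int(\epsilon+s)^{-1}d\mu=((\epsilon I+\Gamma)^{-1}b,b)\le\|y\|^2\le1$, so $\mu([0,\Theta\epsilon])\le2\Theta\epsilon$. Splitting the integral at $\Theta\epsilon$ and using (2.2), we get

$$
\int q^2d\mu\le2\Theta\epsilon\max_{[0,\Theta\epsilon]}q^2+\frac1{\Theta\epsilon}\int sq^2d\mu\le\frac2{\Theta\epsilon}\int sq^2d\mu .
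$$

Hence $\|v\|_C^2\le(2/\Theta)\|\mathcal A_2v\|^2$, and $\|\mathcal Av\|\le2$ if $J(v)\le J(0)$. ∎

We will verify (2.2) with the following inequality, proved in the appendix.

**Lemma 2.2** *Let $h>0$, and let real numbers $x_1,\dots,x_N$ satisfy*

$$
\Big|\frac{x_j}{hj^2}-1\Big|\le\frac1{32N}. \tag{2.3}
$$

*Then the $x_j$ are distinct, and every polynomial $q$ of degree less than $N$ satisfies*

$$
\max_{s\in\mathbb C,\ |s|\le h}|q(s)|^2\le600\sum_{j=1}^Nj^2|q(x_j)|^2 .
$$

## 3 Application to Line-Source Control of the Heat Equation

### 3.1 The Control Problem

Let $\Omega\subset\mathbb R^2$ be a bounded, connected Lipschitz domain and $H=L^2(\Omega)$. Let $A=-\Delta$, with Dirichlet conditions on a part $\partial\Omega_0$ of the boundary of positive length and Neumann conditions on the rest. The control acts on a curve $\gamma$. We assume one of the following.

* The curve $\gamma$ is a compact, smooth, embedded arc or closed curve contained in $\Omega$.
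* As in [2], $\Omega=(0,2)\times(0,1)$, $\partial\Omega_0$ consists of the horizontal sides, and $\gamma=\{a\}\times(0,1)$ with $0<a<2$.

We write $X\lesssim Y$ if $X$ is at most a constant times $Y$, and $X\asymp Y$ if also $Y\lesssim X$. The constants depend only on $\Omega,\partial\Omega_0,\gamma$, the final time $T$, and any parameters shown as subscripts.

Let $(\lambda_j,z_j)$ be the orthonormal eigenpairs of $A$, in increasing order. Then $\lambda_1>0$ is simple, and we may take $z_1>0$ in $\Omega$. Let $P_1$ project onto the span of $z_1,\dots,z_p$. By Weyl's law,

$$
M:=\lambda_{p+1}^{1/2}\asymp(p+1)^{1/2}.
$$

Let $Bf=f\delta_\gamma$, so that $B^*$ is the trace on $\gamma$, and let $\mathcal U=L^2(0,T;L^2(\gamma))$. With time counted backward from $T$, the forward map and its adjoint are

$$
\mathcal Av=\int_0^Te^{-tA}Bv(t)\,dt,\qquad(\mathcal A^*z)(t)=B^*e^{-tA}z .
$$

A diffusion coefficient $\nu$ is covered by replacing $(T,\epsilon)$ with $(\nu T,\nu\epsilon)$.

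Let $\xi$ be arclength on $\gamma$ and $\|\cdot\|_\gamma$ the norm of $L^2(\gamma)$. In both geometries we have $H^2$ regularity near $\gamma$. The multiplicative trace inequality gives $\|z\|_\gamma^2\lesssim\|z\|\|A^{1/2}z\|$ and $\|\partial_\xi z\|_\gamma^2\lesssim\|A^{1/2}z\|\|Az\|$. Therefore, for $\|z\|\le1$,

$$
\|e^{-tA}z\|_\gamma\lesssim t^{-1/4},\qquad
\|\partial_\xi e^{-tA}z\|_\gamma\lesssim t^{-3/4},\qquad
\|\partial_t^2e^{-tA}z\|_\gamma\lesssim t^{-9/4}. \tag{3.1}
$$

### 3.2 The Preconditioned Spectrum

**Lemma 3.1** *The operator $S$ is compact, and its eigenvalues $s_1\ge s_2\ge\cdots$ satisfy $s_j\lesssim\min\{1/j,1/M\}$.*

PROOF: We have $(Sv,v)_C/\|v\|_C^2\le\|\mathcal A_2v\|^2/\|v\|^2$. By (3.1),

$$
\|\mathcal A_2\|^2\lesssim\int_0^\infty t^{-1/2}e^{-M^2t}dt\lesssim1/M. \tag{3.2}
$$

By the min-max principle, it remains to approximate $\mathcal A^*$ within $O(s^{1/2})$ by an operator of rank $O(1/s)$, for each small $s>0$.

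Let $\|z\|\le1$. On $(0,s^2)$ replace $\mathcal A^*z$ by zero, with squared error $O(s)$. For each $i\ge0$ such that $t_i=4^is^2<T$, put $R_i=2^{3i/5}$. Divide $\gamma$ into $\lceil R_it_i^{-1/2}\rceil$ equal arcs, and $(t_i,4t_i)$ into $\lceil R_i^{1/2}\rceil$ equal intervals. Average $B^*e^{-tA}z$ over the arcs and interpolate linearly in time.

By (3.1), the error in $L^2(\gamma)$ is $O(t_i^{-1/4}/R_i)$ at each time in $(t_i,4t_i)$. This time slab thus contributes a squared error $O(t_i^{1/2}R_i^{-2})=O(s2^{-i/5})$ and a rank $O(R_i^{3/2}t_i^{-1/2})=O(s^{-1}2^{-i/10})$. Both bounds are summable in $i$. ∎

For the lower bound we need eigenvalues near prescribed points. They come from a model operator. For $k>0$, let $\mathcal H_k$ be the operator on $L^2(0,\infty)$ with kernel $G_k(t+t')$, where

$$
G_k(t)=(4\pi t)^{-1/2}e^{-k^2t}=\frac1{2\pi}\int_{\mathbb R}e^{-(k^2+\zeta^2)t}d\zeta. \tag{3.3}
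$$

It is a nonzero, nonnegative Hilbert–Schmidt operator. Under the unitary dilation $\varphi_k(t)=k\varphi(k^2t)$,

$$
\mathcal H_k\varphi_k=k^{-1}(\mathcal H_1\varphi)_k. \tag{3.4}
$$

We denote the largest eigenvalue of $\mathcal H_1$ by $\rho_1$.

**Lemma 3.2** *There is a constant $k_0$ such that, for all $p\ge0$, $0<\epsilon\le1$ and real $k\ge k_0\max\{M,\epsilon^{-1/3}\}$, the operator $S$ has an eigenvalue within $O(k^{-2})$ of $\rho_1/k$.*

PROOF: We construct an approximate eigenvector in the complexified space. Choose normal coordinates $(\xi,r)$ in a small neighborhood, compactly contained in $\Omega$, in which $\gamma$ is given by $r=0$. Let $\chi(\xi)\psi(r)$ be a nonzero smooth cutoff supported there, with $\psi(0)=1$. Put $f=\chi(\xi)e^{ik\xi}$.

*Step 1.* We show that

$$
\|B^*e^{-tA}Bf-G_k(t)f\|_\gamma\lesssim(1+k^2t)^{-5/4},\qquad0<t\le2T. \tag{3.5}
$$

Consider the usual parametrix

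$$
w(t)=\chi(\xi)\psi(r)\,e^{ik\xi}G_k(t)e^{-r^2/4t}.
$$

Without the cutoff, this function solves $\partial_tw=\partial_r^2w+\partial_\xi^2w$. In normal coordinates, $\Delta$ equals $\partial_r^2+(1+r\alpha)\partial_\xi^2$ plus first-order terms, where $\alpha$ and the other coefficients are smooth. Hence $R=(\partial_t-\Delta)w$ has the form $e^{ik\xi}W$, with

$$
|\partial_\xi^lW|\lesssim(k^2|r|+k+|r|/t)\,G_k(t)e^{-r^2/4t},\qquad l=0,1,2 .
$$

The $L^2$ norms of these three functions are $O(t^{-3/4}e^{-k^2t/2})$. Integrating twice by parts in $\xi$ against elements of $D(A)$, and using interior regularity, we obtain

$$
\|R(t)\|+k^2\|A^{-1}R(t)\|\lesssim t^{-3/4}e^{-k^2t/2}.
$$

As $t\to0$, we have $(w(t),z_j)\to\int_\gamma fz_j\,d\xi$ for each $j$. Testing against the eigenfunctions therefore gives

$$
w(t)=e^{-tA}Bf+\int_0^te^{-(t-t')A}R(t')\,dt'.
$$

The trace of $w(t)$ is $G_k(t)f$. By (3.1) and $\|Ae^{-tA}\|\le1/t$, the left side of (3.5) is at most a constant times

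$$
\int_0^t\frac{(t-t')^{-1/4}}{1+k^2(t-t')}\,(t')^{-3/4}e^{-k^2t'/2}\,dt'.
$$

This integral depends only on $k^2t$ and is bounded. Splitting it at $t/2$ shows that it is $O((k^2t)^{-5/4})$ for $k^2t\ge1$. This proves (3.5).

Let $\varphi$ be a normalized eigenfunction of $\mathcal H_1$ for $\rho_1$, and put $v(t)=\varphi_k(t)f$ on $(0,T)$. The eigenvalue equation gives $|\varphi(t)|\lesssim e^{-t}$ for $t\ge1$, so the norm of $\varphi_k$ on $(T,\infty)$ is $O(e^{-k^2T})$. The operator $\Gamma$ has kernel $B^*e^{-(t+t')A}B$, and the kernel $(1+k^2(t+t'))^{-5/4}$ has Hilbert–Schmidt norm $O(k^{-2})$. For large $k_0$, (3.4) and (3.5) yield

$$
\|v\|\asymp1,\qquad\|(\Gamma-\rho_1/k)v\|\lesssim k^{-2}. \tag{3.6}
$$

*Step 2.* We show that $\|\mathcal A_1v\|\lesssim k^{-5}$. Let $x(\xi)$ parametrize $\gamma$. The Fourier transform of $Bf$ is

$$
\int\chi(\xi)e^{i(k\xi-\omega\cdot x(\xi))}d\xi .
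$$

It is bounded. For $|\omega|\le k/2$ the phase has derivative at least $k/2$ and higher derivatives $O(k)$, so the transform is $O_L(k^{-L})$ there for every $L$.

Let $\Psi\in C_c^\infty(\Omega)$ equal one on the support of $f$. Applying Green's formula $L$ times, we find

$$
(|\omega|^2-\lambda_j)^L\,\widehat{\Psi z_j}(\omega)=\int_\Omega z_j\,e^{-i\omega\cdot x}(\Delta-2i\omega\cdot\nabla)^L\Psi\,dx .
$$

If $k_0\ge3$ and $|\omega|\ge k/2$, then $|\omega|^2\ge2\lambda_j$ for $j\le p$. By Bessel's inequality, $|\widehat{\Psi z}(\omega)|\lesssim_L|\omega|^{-L}$ for such $\omega$ and every unit vector $z$ in the range of $P_1$.

Parseval's formula, split at $|\omega|=k/2$, now gives $|\langle Bf,z\rangle|\lesssim_Lk^{2-L}$. Taking $L=7$, we get $\|\mathcal A_1v\|\le T^{1/2}\|P_1Bf\|\lesssim k^{-5}$.

*Step 3.* For $s=\rho_1/k$,

$$
C(S-s)v=\epsilon(\Gamma-s)v-(\epsilon+s)\mathcal A_1^*\mathcal A_1v .
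$$

Since $C\ge\epsilon I$ and $\epsilon^{-1}\le k^3$, (3.6) and Step 2 imply

$$
\frac{\|(S-s)v\|_C}{\|v\|_C}\le\frac{\|C(S-s)v\|}{\epsilon\|v\|}\lesssim k^{-2}+\epsilon^{-1}k^{-5}\lesssim k^{-2}.
$$

So $S$ has a spectral point within $O(k^{-2})$ of $s$. For large $k_0$ this point is nonzero, and hence is an eigenvalue. ∎

### 3.3 The Number of Iterations

Let $n(\epsilon,p,y)$ be the first $n$ satisfying (2.1). We define

$$
\mathcal Y=\{y:\ \|y\|\le1,\ (y,z_1)\ge\tfrac12\},\qquad n(\epsilon,p)=\sup_{y\in\mathcal Y}n(\epsilon,p,y),
$$

$$
N_*=\min\{\epsilon^{-1/3},\ \epsilon^{-1/2}(p+1)^{-1/4}\}.
$$

**Theorem 3.1** *In the setting of Section 3.1, there is $\sigma_0\in(0,1)$ such that, for $0<\sigma\le\sigma_0$ and $0<\epsilon\le1$,*

$$
n(\epsilon,0)\lesssim\sigma^{-2},\qquad\text{and}\qquad1+N_*\lesssim n(\epsilon,p)\lesssim_\sigma1+N_*\quad\text{for all }p\ge1 .
$$

*Moreover, for each $\eta>0$ there is $c_\eta>0$ with the following property. For all $\epsilon\in(0,1]$ and $p\ge1$, some target in $\mathcal Y$ gives $\|u_n\|_C\le\eta$ for all $n\le c_\eta N_*$.*

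PROOF: *Preliminaries.* Suppose that $\mathcal A^*z=0$. By analyticity, $B^*e^{-tA}z=0$ for all $t>0$. Multiplying by $e^{\lambda_1t}$ and letting $t\to\infty$ gives $(z,z_1)B^*z_1=0$, so $(z,z_1)=0$. Hence $z_1$ lies in the closure of the range of $\mathcal A$.

Fix $v_0$ with $\|\mathcal Av_0-z_1\|\le1/8$. For $y\in\mathcal Y$ we have $(b,v_0)\ge3/8$, so $\|g_0\|=\|b\|\asymp1$. Proposition 2.1 with $D=I$ now gives $n(\epsilon,0)\lesssim\sigma^{-2}$.

Put $\eta_0=\min\{1/4,\ 1/(16\|v_0\|)\}$ and $\sigma_0=1/(16\|v_0\|\|\mathcal A\|)$. For $p\ge1$ and $y\in\mathcal Y$,

$$
\|u_n\|_C\le\eta_0\quad\Longrightarrow\quad\|g_n\|\ge\frac1{16\|v_0\|}\ge\sigma_0\|g_0\|. \tag{3.7}
$$

Indeed, $e=y-\mathcal Au_n$ satisfies $\|e\|\le1$ and $(e,z_1)\ge1/4$. Therefore

$$
-(g_n,v_0)=(e,\mathcal Av_0)-\epsilon(u_n,v_0)\ge\tfrac18-\eta_0\|v_0\|\ge\tfrac1{16}.
$$

*Upper bound.* Let $\|v\|_E^2=(v,(\epsilon I+\Gamma)v)$. For each polynomial $q$ of degree at most $n$ with $q(-\epsilon)=1$,

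$$
\|u-u_n\|_E\le\max_{\operatorname{spec}S}|q|\ \|u\|_E .
$$

Take for $q$ the product of $\prod_{j\le l}(s_j-s)/(s_j+\epsilon)$ and a normalized Chebyshev polynomial for $[0,s_{l+1}]$. The first factor vanishes at $s_1,\dots,s_l$ and lies in $[0,1]$ on that interval. Thus any fixed reduction of the error takes $l+O(1+(s_{l+1}/\epsilon)^{1/2})$ steps.

By Lemma 3.1, the better of the choices $l=0$ and $l=\lceil\epsilon^{-1/3}\rceil$ makes this $O(1+N_*)$. Since $\|g_n\|\lesssim\|u-u_n\|_E$, $\|u\|_E\le1$ and $\|g_0\|\asymp1$, the upper bound follows.

*Lower bound.* Let $\Theta=\max\{1,8/\eta^2\}$, $h=140\,\Theta\epsilon$ and $N=\lfloor c_\eta N_*\rfloor$. We may assume that $N\ge1$. We have

$$
\epsilon N^2\le c_\eta^2\min\{\epsilon^{1/3},(p+1)^{-1/2}\},\qquad\epsilon N^3\le c_\eta^3 .
$$

If $c_\eta$ is small enough, Lemma 3.2 applies to $k=\rho_1/(hj^2)$ for each $j\le N$. It gives an eigenvalue $x_j=hj^2(1+O(hN^2))$ of $S$, and (2.3) holds after decreasing $c_\eta$ if necessary.

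Let $v_1,\dots,v_N$ be corresponding real, $C$-orthonormal eigenvectors. The elements $e_j=(\epsilon/x_j)^{1/2}\mathcal A_2v_j$ are orthonormal in $H$ and orthogonal to $z_1$. Hence

$$
y=\frac12\Big(z_1+\sum_{j=1}^N\pm\frac{e_j}{j}\Big) \tag{3.8}
$$

belongs to $\mathcal Y$. We choose the $j$th sign to agree with that of $(z_1,\mathcal Av_j)$. Then

$$
\mu(\{x_j\})\ge\epsilon\,(C^{-1}b,v_j)_C^2=\epsilon\,(y,\mathcal Av_j)^2\ge\frac{x_j}{4j^2}.
$$

Since $x_j\ge hj^2/2$, Lemma 2.2 gives, for $\deg q<N$,

$$
\int sq^2d\mu\ge\frac{h^2}{16}\sum_{j=1}^Nj^2q(x_j)^2\ge\frac{h^2}{9600}\max_{[0,h]}q^2 .
$$

This implies (2.2). By Lemma 2.1, $\|u_n\|_C\le\eta$ for $n\le N$. With $\eta=\eta_0$, (3.7) gives $n(\epsilon,p)\ge N+1$. ∎

One may instead ask for a fixed relative accuracy in the cost for *all* targets, including those that are very expensive to approach. Then the unpreconditioned algorithm is slow too. Even so, the preconditioner gains at most a constant factor as long as $p\lesssim\epsilon^{-2/3}$.

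**Corollary 3.1** *Fix a sufficiently small $\theta>0$. For all $p\ge0$ and $0<\epsilon\le1$, the least $n$ such that*

$$
J(u_n)-J(u)\le\theta\,(J(0)-J(u))\quad\text{for every target}
$$

*is $\asymp_\theta1+N_*$.*

PROOF: Since $2(J(v)-J(u))=\|v-u\|_E^2$, the upper bound was proved above. For the lower bound it suffices to find $y$ with $\|y\|\le1$ and $\|u-u_n\|_E\gtrsim1$ for $n\le cN_*$. For $p\ge1$, this follows from (3.7) and (3.8).

For $p=0$ we have $S=\Gamma$, and we may assume that $\epsilon$ is small. Lemma 3.2 provides an eigenvalue $x_0\in[\epsilon,3\epsilon]$, different from $x_1,\dots,x_N$. In (3.8), replace $z_1$ by a unit left singular vector of $\mathcal A$ for $x_0$. As before, $\|u_n\|_C\le\eta$ for $n\le N$. On the other hand,

$$
\|u\|_C^2\ge\frac{\epsilon x_0}{4(\epsilon+x_0)^2}\ge\frac3{64}.
$$

Take $\eta=1/10$ and use $\|\cdot\|_E\ge\|\cdot\|_C$. ∎

### 3.4 A Shifted Preconditioner

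The stagnation arises because $C^{-1}$ multiplies $\ker\mathcal A_1$ by $1/\epsilon$. Limiting such amplification is an established idea [9], [6]. Here it removes the dependence on $\epsilon$ under the test (2.1), and requires only a change of parameter in $C$.

**Proposition 3.1** *Choose $\tau$ with $\|\mathcal A_2\|^2\le\tau\lesssim1/M$, as (3.2) permits, and use the preconditioner $D=C+\tau I$. Then the condition number is at most $1+\tau/\epsilon$. For $y\in\mathcal Y$ and $0<\sigma<1$, uniformly in $\epsilon$ and $p$, the test (2.1) is met after $O(\sigma^{-2})$ steps. The corrected iterate $u_n-D^{-1}g_n$ meets it for some $n\lesssim1+\sigma^{-2}(p+1)^{-1/2}$.*

PROOF: We have $\epsilon I+\Gamma\le D\le(1+\tau/\epsilon)(\epsilon I+\Gamma)$ and $\|D\|\lesssim1$. Proposition 2.1 gives $\sum_n(g_n,D^{-1}g_n)\le1$, and the first two claims follow. The gradient at the corrected iterate is $(\tau I-\mathcal A_2^*\mathcal A_2)D^{-1}g_n$. Its squared norm is at most $\tau^2\|D^{-1}g_n\|^2\le\tau(g_n,D^{-1}g_n)$, which gives the last claim. ∎

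## 4 Application to a Fixed Polynomial Target

### 4.1 The Test Problem

The target (3.8) depends on $\epsilon$ and $p$. We now consider the undiscretized version of Test Problem 1 in [2]. This is the rectangle of Section 3.1, with $\gamma=\{1\}\times(0,1)$ and, after normalization,

$$
y=\sqrt{105/2}\ x_2^2(1-x_2). \tag{4.1}
$$

Integration by parts gives

$$
\int_0^1x^2(1-x)\sin m\pi x\,dx=-\frac{2+4(-1)^m}{(m\pi)^3}.
$$

Hence $y=\sum_my_m\sqrt2\sin m\pi x_2$ with $|y_m|\asymp m^{-3}$. Also $\|y\|=1$ and $(y,z_1)=0.934\ldots$, so $y\in\mathcal Y$.

### 4.2 The Spectral Measure of the Target

We need two properties of the small eigenvalues of $\mathcal H_1$.

**Lemma 4.1**

*(a) There are constants $0<c_1<c_2$ such that $\mathcal H_1$ has an eigenvalue in $[c_1k,c_2k]$ for every $k\in(0,1]$.*

*(b) If $\mathcal H_1\varphi=\rho\varphi$ with $\rho>0$ and $\varphi$ real and normalized, then for every $\delta>0$,*

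$$
\Big(\int_0^\infty e^{-t}\varphi(t)\,dt\Big)^2\gtrsim_\delta\rho^{1+\delta}.
$$

PROOF: If a real function $\varphi$ has Laplace transform $\Phi$, then (3.3) gives

$$
(\mathcal H_k\varphi,\varphi)=\frac1{2\pi}\int_{\mathbb R}\Phi(k^2+\zeta^2)^2d\zeta. \tag{4.2}
$$

(a) Fix $\varphi\in C_c^\infty(1,2)$ with norm one and mean zero. The right side of (4.2) is continuous and positive for $k\in[0,1]$, hence at least some $2c_1>0$. Since $|G_k'(t)|\lesssim t^{-3/2}$ uniformly in $k$, integration by parts gives $\|\mathcal H_k\varphi\|\lesssim1$. If $\mathcal H_k$ had no eigenvalue in $[c_1,c_2]$, we would have

$$
2c_1\le(\mathcal H_k\varphi,\varphi)\le c_1+\|\mathcal H_k\varphi\|^2/c_2,
$$

which is false for large $c_2$. Now apply (3.4).

(b) We use a Hellmann–Feynman argument. By (3.4),

$$
((\mathcal H_k-\mathcal H_1)\varphi,\varphi_k)=(\rho/k-\rho)(\varphi,\varphi_k).
$$

The map $k\mapsto\mathcal H_k$ is differentiable in Hilbert–Schmidt norm, and $\varphi_k\to\varphi$ as $k\to1$. So the derivative of (4.2) at $k=1$ equals $-\rho$. Put $F(\zeta)=\Phi(1+\zeta^2)$. The bounds $|\Phi^{(l)}(\lambda)|\lesssim_l\lambda^{-l-1/2}$ allow us to differentiate under the integral and integrate by parts:

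$$
2\pi\rho=-\int_{\mathbb R}\frac{(F^2)'(\zeta)}{\zeta}\,d\zeta=\int_{\mathbb R}\frac{F(0)^2-F(\zeta)^2}{\zeta^2}\,d\zeta .
$$

Bound the last numerator by $F(0)^2$ for $|\zeta|\ge1$, and by $2F(0)(F(0)-F(\zeta))$ for $|\zeta|<1$. This yields

$$
2\pi\rho\le2\Phi(1)^2+4|\Phi(1)|\max_{[1,2]}|\Phi'|. \tag{4.3}
$$

By (4.2), $\|\Phi\|_{L^2(1,2)}^2\le2\pi\rho$, while $\|\Phi\|_{H^L(1,2)}\lesssim_L1$. For $L>2$, Sobolev interpolation gives

$$
\max_{[1,2]}|\Phi'|\lesssim\|\Phi\|_{H^2(1,2)}\lesssim_L\rho^{1/2-1/L}.
$$

Since $\rho\le\rho_1$, (4.3) implies $|\Phi(1)|\gtrsim_L\rho^{1/2+1/L}$. Take $L\ge2/\delta$. ∎

Let $\mathcal U_m$ consist of the controls $v(t)\sqrt2\sin m\pi x_2$, and write $k=\pi m$. These spaces are mutually orthogonal and reduce $\Gamma$. By the method of images, the restriction $\Gamma_m$ is the operator on $L^2(0,T)$ with kernel

$$
G_k(t+t')\sum_{j\in\mathbb Z}e^{-j^2/(t+t')}. \tag{4.4}
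$$

The component of $b$ in $\mathcal U_m$ is $b_m(t)=y_me^{-k^2t}$. Put $\mu_m(E)=\|\mathbf 1_E(\Gamma_m)b_m\|^2$.

If $k>M$, then $\mathcal A_1$ vanishes on $\mathcal U_m$. In that case $\mathcal U_m$ also reduces $C$, and on it $C=\epsilon I$ and $S=\Gamma_m$. It follows that

$$
\mu\ge\sum_{\pi m>M}\mu_m. \tag{4.5}
$$

**Lemma 4.2** *Fix $\delta>0$, and let $\epsilon$ be sufficiently small. If $k=\pi m\ge\epsilon^{-\delta}$ and $\rho\ge\epsilon$ is an eigenvalue of $\mathcal H_1$, then*

$$
\mu_m\big([\rho/k-\epsilon^3,\ \rho/k+\epsilon^3]\big)\gtrsim_\delta k^{-8}\rho^{1+\delta}.
$$

PROOF: Extend $\Gamma_m$ and $b_m$ by zero to $L^2(0,\infty)$. For $t\le2T$,

$$
G_k(t)\sum_{j\ne0}e^{-j^2/t}\lesssim e^{-k^2t-1/(2t)}\le e^{-k}.
$$

Truncation at $T$ contributes $O(e^{-k^2T})$. Thus (4.4) gives $\|\Gamma_m-\mathcal H_k\|\lesssim e^{-k}$.

Let $\varphi$ be a real normalized eigenfunction for $\rho$, with Laplace transform $\Phi$, and let $E$ be the interval in the statement. By (3.4), $\|\varphi_k-\mathbf 1_E(\Gamma_m)\varphi_k\|\lesssim\epsilon^{-3}e^{-k}$. Also $(b_m,\varphi_k)=y_m\Phi(1)/k+O(e^{-k})$. Therefore

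$$
\mu_m(E)^{1/2}\ge|y_m\Phi(1)|/k-O(\epsilon^{-3}e^{-k}).
$$

By Lemma 4.1(b), the first term is $\gtrsim_\delta k^{-4}\rho^{(1+\delta)/2}$. It dominates the error, since $\rho\ge\epsilon\ge k^{-1/\delta}$ and $k$ is large. ∎

### 4.3 The Length of the Stagnation

**Theorem 4.1** *Consider the problem of Section 4.1. For each $\delta\in(0,1)$ there is $\epsilon_\delta>0$ such that, if $\epsilon\le\epsilon_\delta$, $p\ge1$ and*

$$
n\le\epsilon^{4\delta}\min\{\epsilon^{-1/3}p^{-1/2},\ \epsilon^{-1/2}p^{-1}\}, \tag{4.6}
$$

*then*

$$
\|u_n\|_C^2\le8\epsilon^{\delta/3},\qquad\|\mathcal Au_n-y\|\ge0.93,\qquad\|g_n\|\ge\sigma_0\|g_0\| .
$$

*Consequently, for fixed $p\ge1$ and $0<\sigma\le\sigma_0$,*

$$
\lim_{\epsilon\to0}\frac{\log n(\epsilon,p,y)}{\log(1/\epsilon)}=\frac13,\qquad\text{whereas}\qquad\sup_{0<\epsilon\le1}n(\epsilon,0,y)<\infty .
$$

PROOF: Let $N$ be the integer part of the right side of (4.6). We may assume that $N\ge1$. Put

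$$
K=M\epsilon^{-\delta},\qquad d=\epsilon^{1-\delta}K^3,\qquad h=\epsilon^{-\delta}d=\epsilon^{1-5\delta}M^3 .
$$

Here $M\ge\pi$ and $M^2\asymp p$. So $h\ge d\ge\epsilon$, and uniformly in $p$,

$$
hN^3\lesssim\epsilon^{7\delta},\qquad KhN^2\lesssim\epsilon^{2\delta}. \tag{4.7}
$$

Let $q$ be real, with $\deg q<N$ and $\int sq^2d\mu\le1$. We first bound $q$ crudely on a disc of radius $h$. This shows that, at the smaller scale $d$, it is close to a polynomial of bounded degree. Finitely many values then control it. Throughout, $\epsilon$ is small in terms of $\delta$ and $T$.

*Step 1.* For $j\le N$, choose $k\in\pi\mathbb Z$ nearest to $\rho_1/(hj^2)$. By (4.7), $K\le k\lesssim1/\epsilon$ and $\rho_1/k=hj^2(1+O(hN^2))$. Every point within $\epsilon^3$ of $\rho_1/k$ thus satisfies (2.3).

By (4.5) and Lemma 4.2, the measure $s\,d\mu$ gives this interval a mass $\gtrsim_\delta k^{-9}\gtrsim\epsilon^9$. So it contains a point $x_j$ with $q(x_j)^2\lesssim_\delta\epsilon^{-9}$. Since $N^3\le1/\epsilon$, Lemma 2.2 gives

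$$
\max_{|s|\le h}|q(s)|\lesssim_\delta\epsilon^{-5}.
$$

Let $L=\lceil5/\delta\rceil$, and let $q_0$ be the Taylor polynomial of $q$ at zero of degree $L-1$. By Cauchy's estimates,

$$
|q-q_0|\lesssim_\delta\epsilon^{-5}(d/h)^L\le1\quad\text{on }[0,4^Ld]. \tag{4.8}
$$

*Step 2.* Let $d_i=4^id$ with $0\le i<L$. By (4.7), $Kd_i$ is small. Lemma 4.1(a) therefore supplies an eigenvalue $\rho$ of $\mathcal H_1$ with $2Kd_i\le\rho\lesssim Kd_i$. In particular, $\rho\ge\epsilon$.

There are $\gtrsim K$ values $k\in\pi\mathbb Z$ with $\rho/k\in[5d_i/4,7d_i/4]$, and all satisfy $K\le k\lesssim K$. Adding their contributions in (4.5), and using Lemma 4.2, we get

$$
\int_{[d_i,2d_i]}s\,d\mu\gtrsim_\delta K\cdot d_i\cdot K^{-8}(Kd_i)^{1+\delta}\ge K^{-6}d^2\epsilon^\delta=\epsilon^{2-\delta}.
$$

Hence each interval $[d_i,2d_i]$ contains a point where $q^2\lesssim_\delta\epsilon^{\delta-2}$. These $L$ points lie in $[0,4^Ld]$ and are at least $2d$ apart. Interpolating $q_0$ at them and using (4.8), we obtain

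$$
\max_{[0,d]}q^2\lesssim_\delta\epsilon^{\delta-2}.
$$

*Step 3.* Take $\Theta=\epsilon^{-\delta/3}$. Then $\Theta\epsilon\le d$, and the left side of (2.2) is $O_\delta(\epsilon^{\delta/3})$, hence at most one. By homogeneity, (2.2) holds for all $q$ of degree less than $N$. Lemma 2.1 gives $\|u_n\|_C^2\le8\epsilon^{\delta/3}$.

The other two inequalities follow from $\|\mathcal Au_n-y\|\ge(y,z_1)-\|u_n\|_C$ and from (3.7). Since $\delta$ is arbitrary, the upper bounds of Theorem 3.1 complete the proof. ∎

**Remark 4.1** The contrast can also be seen without any stopping test. Since $z_1$ is in the closure of the range of $\mathcal A$, the distance from (4.1) to that range is less than $0.36$. The Landweber iteration therefore gives a fixed polynomial $q$ such that $v=q(\Gamma)b$ satisfies $\|\mathcal Av-y\|<0.39$. For $n>\deg q$, the unpreconditioned iterates satisfy $J(u_n)\le J(v)$. For all small $\epsilon$, their error in the final state is thus below $0.4$ after a fixed number of steps. With any fixed $p\ge1$, it stays at least $0.93$ for $\epsilon^{-1/3+o(1)}$ steps.

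## 5 Summary and Conclusions

For small $\epsilon$, the spectral preconditioner confines the early iterates to controls that barely affect the retained modes. For planar line-source control, we found the worst-case iteration count over $\mathcal Y$ up to constants, uniformly in $\epsilon$ and $p\geq 1$. For fixed $p\geq 1$, the first test target of [2] attains the exponent $1/3$.

Two thresholds result. Under the gradient test, order $\epsilon^{-2}$ modes are needed to recover the bounded count of the unpreconditioned algorithm on $\mathcal Y$. For a fixed relative accuracy in the cost over all targets, the gain from preconditioning is bounded unless $p\,\epsilon^{2/3}$ is large.

These results concern a fixed small tolerance, a zero starting guess, exact arithmetic and the full control space. They are compatible with the gains reported in [2] on a fixed grid with at most eight control segments. Proposition 2.2 applies to such discrete problems, but we claim no rates for them. We have also not shown that the dependence on $p$ in (4.6) is sharp for the particular target (4.1).

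## Appendix

### Interpolation at Perturbed Squares

PROOF OF LEMMA 2.2: By scaling, we may take $h=1$. Put $c=1/32$. For $i\ne j$, (2.3) gives $|x_i-x_j|\ge|i^2-j^2|(1-\eta_{ij})$, where

$$
\eta_{ij}=\frac cN\,\frac{i+j}{|i-j|}\le2c .
$$

In particular, the nodes are distinct. We have $i+j\le|i-j|+2j$, and $(1+\log x)/x$ decreases for $x\ge1$. Hence

$$
\sum_{i\ne j}\eta_{ij}\le c+4c\,\frac jN(1+\log N)\le5c+4c\log j .
$$

Since $(1-\eta)^{-1}\le e^{2\eta}$ for $0\le\eta\le1/2$, it follows that

$$
\prod_{i\ne j}|x_i-x_j|^{-1}\le e^{10c}j^{1/4}\prod_{i\ne j}|i^2-j^2|^{-1}.
$$

For complex $s$ with $|s|\le1$,

$$
\prod_{i\ne j}|s-x_i|\le\prod_{i\ne j}i^2\Big(1+\frac cN+\frac1{i^2}\Big)\le e^{c+\pi^2/6}\prod_{i\ne j}i^2 .
$$

Finally,

$$
\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(N!)^2}{(N-j)!\,(N+j)!}\le2 .
$$

The $j$th Lagrange basis polynomial is therefore bounded on the unit disc by $2e^{11c+\pi^2/6}j^{1/4}\le15j^{1/4}$. By the Cauchy–Schwarz inequality,

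$$
|q(s)|^2\le225\sum_{j\ge1}j^{-3/2}\sum_{j=1}^Nj^2|q(x_j)|^2\le600\sum_{j=1}^Nj^2|q(x_j)|^2 .\qquad∎
$$
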